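# The Sharp Order of Contact for the Invariance Equation with a Hyperbolic System or Exosystem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinear moment of a system is defined through an invariance equation that usually has many solutions. Park, Jang, Astolfi, Shim, and Lee proved that all $\mathcal C^1$ solutions have contact of every order below a spectral ratio $k$, provided that the spectra satisfy a strip condition. We remove this condition and reach the endpoint. Suppose that the linearizations of the system and the exosystem have disjoint spectra, and that at least one of them is hyperbolic. Then any two $\mathcal C^1$ solutions differ by $O(\|\omega\|^{k_*}|\log\|\omega\||^{m_*})$, where $k_*>1$ and $m_*\ge0$ are explicit. If $k_*=\infty$, the difference is flat. A finite $k_*$ is optimal for every such pair of linearizations, and $m_*$ is optimal except possibly in a borderline case with $k_*=2$. Under the strip condition $k_*=k$, and contact of order $k<\infty$ holds when the eigenvalues that realize $k$ are semisimple. This answers a question of those authors. Under the same spectral assumptions, the estimate extends to $\mathcal C^1$ invariant manifolds of general $\mathcal C^2$ vector fields. These assumptions do not by themselves guarantee that a $\mathcal C^1$ solution exists.

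**Key words.** moment, invariance equation, invariant manifold, order of contact, spectral submanifold

**MSC codes.** 34C45, 37D10, 93B11, 93C10

## 1. Introduction

Let the linear system $\dot x=Ax+Bu$, $y=Cx$ be driven by the exosystem $\dot\omega=S\omega$, $u=L\omega$. Its moment is $C\Pi$, where $\Pi$ solves the Sylvester equation $A\Pi+BL=\Pi S$. This definition requires only that $A$ and $S$ have no common eigenvalue. For a nonlinear system $\dot x=f(x,u)$, $y=h(x)$, driven by $\dot\omega=s(\omega)$, $u=l(\omega)$, Astolfi [1] defined the moment as $h\circ\pi$, where $\pi$ solves the *invariance equation* $D\pi(\omega)s(\omega)=f(\pi(\omega),l(\omega))$.

This equation usually has many solutions, so one needs to know how much of $\pi$ it determines. Park, Jang, Astolfi, Shim, and Lee [9, Theorem 4.3] showed that any two $\mathcal C^1$ solutions differ by $O(\|\omega\|^b)$ for every $b$ below a spectral ratio $k$. They assume the *strip condition*: some open vertical strip contains $\sigma(S)\cup i\mathbb R$ and misses $\sigma(A)$. This excludes an open set of pairs $(A,S)$. For instance, $A=-\frac12$ and $S=\operatorname{diag}(-3,1)$ give $k=\frac16$, and yet we shall see that all $\mathcal C^1$ solutions agree to order $\frac72$.

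Two questions about contact are left open in [9, Section 7 and Remark 4.4].

- *Can the strip condition be relaxed toward the linear condition $\sigma(A)\cap\sigma(S)=\varnothing$?*
- *Does contact hold at the order $k$ itself when the relevant eigenvalues are semisimple?*

Related questions have a long history in dynamical systems. Distinct center manifolds differ by flat terms [10], and sufficiently smooth invariant manifolds tangent to nonresonant stable subspaces are unique [3]. Haller, Kaszás, Liu, and Axås [4] use linearization at nonresonant hyperbolic equilibria to parametrize families of finitely smooth invariant manifolds, including manifolds of saddle type. Fractional powers given by quotients of real parts of eigenvalues appear there, and our lower bounds use functions of this kind. Existence and regularity without a spectral gap, or at resonance, are studied in [7, 8]. At a hyperbolic equilibrium that satisfies Belitskii's nonresonance condition, $\mathcal C^1$ linearization [2] reduces the contact problem to the linear case. Such a linearization need not exist in general [5].

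This paper answers both questions. If the spectra are disjoint and $A$ or $S$ is hyperbolic, then any two $\mathcal C^1$ solutions differ by $O(\|\omega\|^{k_*}|\log\|\omega\||^{m_*})$, or by a flat function if $k_*=\infty$ (Theorem 3.1). The spectra may interlace or share nonzero real parts. Higher-order resonances and Jordan blocks are allowed. The cascade structure is not needed either (Theorem 3.2). A finite $k_*$ is optimal among bounds that depend only on $(A,S)$. So is $m_*$, except possibly in a borderline case that cannot occur under the strip condition (Theorem 4.1).

The proof keeps the order-raising scheme of [9], but the estimate behind each step is different. We connect a point to the origin through a chain of points, removing one extreme growth rate of the exosystem at each link, and we estimate the increment of the difference of two solutions along each link. The chain is built from classical Lyapunov–Perron (L–P) manifolds and foliations [6, 11]. The idea of treating one rate at a time comes from $\mathcal C^1$ linearization theory [2, 5].

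Section 2 defines the exponents and Section 3 proves the estimate. Section 4 treats optimality, the strip case, and moments. Section 5 gives an example, and Section 6 lists what remains open. The technical lemmas are proved in the appendices.

**Notation.** The sets of real parts of $\sigma(A)$ and $\sigma(S)$ are $\Lambda_A$ and $\Lambda_S$. A matrix is *hyperbolic* if it has no eigenvalue on $i\mathbb R$. For $\kappa\in\Lambda_A$, the largest Jordan block of $A$ whose eigenvalue has real part $\kappa$ has size $d_A(\kappa)+1$. We define $d_S$ in the same way. The spectral projections of $A$ for real parts $=\kappa$, $<\kappa$, and $\ge\kappa$ are $P_\kappa$, $P_{<\kappa}$, and $P_{\ge\kappa}$. Those of $S$ are written with $Q$.

The open ball of radius $r$ about the origin is $B_r$. We put $\|v\|_\gamma:=\sup_te^{-\gamma t}\|v(t)\|$, the supremum being over the domain of $v$. The symbol $\lesssim$ hides a constant independent of the points, times, and radius $r$ under consideration.

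## 2. Preliminaries and problem formulation

Let $f,h,l,s$ be smooth and vanish at the origin, with $x\in\mathbb R^n$ and $\omega\in\mathbb R^\nu$. Put $A:=D_xf(0,0)$, $B:=D_uf(0,0)$, $S:=Ds(0)$, and $L:=Dl(0)$. We study local $\mathcal C^1$ solutions of
$$
\mathcal R(\pi)(\omega):=D\pi(\omega)s(\omega)-f(\pi(\omega),l(\omega))=0,\qquad\pi(0)=0. \tag{2.1}
$$
Evaluating (2.1) at $t\omega$, dividing by $t$, and letting $t\to0$ shows that $D\pi(0)$ solves the Sylvester equation. Hence all solutions have the same derivative at the origin if $\sigma(A)\cap\sigma(S)=\varnothing$.

We use the terminology of [9]. Two maps have *contact of order $b$* if their difference is $O(\|\omega\|^b)$. They have *contact of order $b^-$* if this holds for every smaller positive exponent, and $[\,\cdot\,]_{b^-}$ denotes the resulting equivalence class. Contact of order $\infty^-$ is called *flat equivalence*. Set
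$$
\alpha_\pm:=\max\big((\pm\Lambda_S)\cup\{0\}\big),\qquad\kappa_\pm:=\min\big((\pm\Lambda_A)\cap[0,\infty)\big),
$$
with $\min\varnothing=\infty$. The strip condition means that $\alpha_+<\kappa_+$ and $\alpha_-<\kappa_-$. The ratio of [9] is $k:=\min\{\kappa_+/\alpha_+,\kappa_-/\alpha_-\}$, where division by zero gives $\infty$.

**Definition 2.1.** A *spectral relation* is an identity
$$
\kappa=c\,\alpha+\alpha',\qquad\kappa\in\Lambda_A,\quad\alpha,\alpha'\in\Lambda_S,\quad\alpha\ne0,
$$
that is either *pure*, meaning $\alpha'=\alpha$ and $c>0$, or *mixed*, meaning $\alpha\alpha'\le0$ and $c\ge1$. Its *order* is $1+c$, and its *weight* is
$$
d_A(\kappa)+c\,d_S(\alpha)+d_S(\alpha').
$$
A mixed relation with $c=1$ is *borderline*.

Let $k_*$ be the least order of a relation, let $m_*$ be the largest weight of a relation of order $k_*$, and put
$$
\Omega(r):=r^{k_*}|\log r|^{m_*}.
$$
If there is no relation, put $k_*:=\infty$ and $\Omega:=0$.

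There are finitely many relations, so $k_*>1$. To interpret them, let $\dot\omega_1=\alpha\omega_1$, $\dot\omega_2=\alpha'\omega_2$, and $\dot x=\kappa x$. A pure relation gives the invariant graph $x=|\omega_1|^{1+c}$, and a mixed relation gives $x=|\omega_1|^c\omega_2$. The condition $c\ge1$ keeps the derivative of the latter bounded. Our task is to show that no two $\mathcal C^1$ solutions of a nonlinear problem separate faster than these models and their Jordan-block analogues.

## 3. Contact without the strip condition

**Theorem 3.1.** *Assume that $A$ or $S$ is hyperbolic. Let $\pi^1,\pi^2$ be local $\mathcal C^1$ solutions of (2.1) with $D\pi^1(0)=D\pi^2(0)$, which is automatic if $\sigma(A)\cap\sigma(S)=\varnothing$. If $k_*<\infty$, then*
$$
\pi^1(\omega)-\pi^2(\omega)=O\big(\|\omega\|^{k_*}\,|\log\|\omega\||^{m_*}\big). \tag{3.1}
$$
*If $k_*=\infty$, then $\pi^1$ and $\pi^2$ are flat-equivalent.*

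We prove a more general statement, which allows feedback from $x$ to $\omega$ and approximate solutions. Consider
$$
\dot\omega=S\omega+F_1(\omega,x),\qquad\dot x=Ax+F_2(\omega,x), \tag{3.2}
$$
where $F=(F_1,F_2)$ is $\mathcal C^2$, $F(0)=0$, and $DF(0)=0$. The graph of a $\mathcal C^1$ map $\pi$ is locally invariant precisely when
$$
\mathcal E(\pi)(\omega):=D\pi(\omega)\big(S\omega+F_1(\omega,\pi(\omega))\big)-A\pi(\omega)-F_2(\omega,\pi(\omega))
$$
vanishes.

**Theorem 3.2.** *Assume that $A$ or $S$ is hyperbolic, and let $N$ be a positive integer. Let $\pi,\tilde\pi$ be $\mathcal C^1$ maps that vanish at the origin together with their first derivatives. Suppose that $\mathcal E(\pi)=0$ near the origin, and that $g:=\mathcal E(\tilde\pi)$ is $\mathcal C^1$ with $Dg(\omega)=O(\|\omega\|^N)$. Then, for every $b\in(0,N+1)$,*
$$
\pi(\omega)-\tilde\pi(\omega)=O\big(\Omega(\|\omega\|)+\|\omega\|^b\big).
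$$
*In particular, the conclusion of Theorem 3.1 holds for any two $\mathcal C^1$ locally invariant manifolds of (3.2) tangent to $\mathbb R^\nu\times\{0\}$ at the origin.*

The last sentence follows because $N$ is arbitrary when $g=0$. To deduce Theorem 3.1, put $\Pi:=D\pi^1(0)$ and replace $x$ by $x-\Pi\omega$. By the Sylvester equation, the cascade takes the form (3.2), and $\mathcal E(q-\Pi\,\cdot)=\mathcal R(q)$ for every $q$.

For the rest of this section and in the appendices, we assume the hypotheses of Theorem 3.2 and put $z:=\pi-\tilde\pi$.

### 3.1. The reduced flows

Write $\Lambda_S=\{\alpha_1<\dots<\alpha_p\}$. Let $2\theta$ be the least distance between distinct points of $\Lambda_A\cup\Lambda_S\cup\{0\}$, and set
$$
\Gamma:=\|S\|+1+\theta,\qquad\delta_0:=\frac{\theta}{2\Gamma},\qquad\epsilon:=\frac{\delta_0\theta}{2N+2},\qquad\delta:=\frac{\epsilon}{2\Gamma}.
$$
Then $\delta,\delta_0<\frac12$, $\epsilon<\delta_0\theta$, and $(N+1)\epsilon<\theta/4$.

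For real $\gamma\notin\Lambda_S$, define the Green function
$$
G_\gamma(t):=e^{St}Q_{<\gamma}\quad(t\ge0),\qquad G_\gamma(t):=-e^{St}Q_{>\gamma}\quad(t<0).
$$
The function $e^{-\gamma t}\|G_\gamma(t)\|$ is bounded and integrable on $\mathbb R$. Let $K\ge1$ bound its supremum and its integral for every $\gamma$ in
$$
\mathcal G:=\{\alpha_i\pm\epsilon:1\le i\le p\}\cup\{\pm\theta\}.
$$

Let $\chi$ be a smooth cutoff equal to one on $B_1$ and zero outside $B_2$. Put
$$
\psi(\omega):=\chi(\omega/\rho)F_1(\omega,\pi(\omega)),\qquad\tilde\psi(\omega):=\chi(\omega/\rho)F_1(\omega,\tilde\pi(\omega)).
$$
These maps are $\mathcal C^1$. Uniformly for small $\rho$, they satisfy on $B_{2\rho}$
$$
\|D\psi(\omega)\|+\|D\tilde\psi(\omega)\|\lesssim\|\omega\|,\qquad\|\psi(\omega)-\tilde\psi(\omega)\|\lesssim\|\omega\|\,\|z(\omega)\|. \tag{3.3}
$$
Fix $\rho<1$ so small that all local hypotheses hold on $\overline B_{8\rho}$, that $\pi$ and $\tilde\pi$ are $1$-Lipschitz there, and that $\psi$ and $\tilde\psi$ have global Lipschitz constants at most $1/(4K^2)$.

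We write $\omega_t$ for the orbit of $\omega$ under $\dot\omega=S\omega+\psi(\omega)$. Orbits of the *second flow*, generated by $S\omega+\tilde\psi(\omega)$, carry a tilde. For a pair $\omega,\omega'$ we always write
$$
v(t):=\omega_t-\omega'_t.
$$
Define
$$
\begin{aligned}
W^\gamma&:=\{\omega:\omega_t=O(e^{\gamma t})\text{ as }t\to+\infty\},\\
W_{i,j}&:=\{\omega\in W^{\alpha_j+\epsilon}:\omega_t=O(e^{(\alpha_i-\epsilon)t})\text{ as }t\to-\infty\}\qquad(i\le j),
\end{aligned}
$$
and $W_{i,j}:=\{0\}$ for $i>j$. Thus $W_{i,j}$ consists of the points whose orbits exhibit only rates between $\alpha_i$ and $\alpha_j$.

**Lemma 3.3.**

**(a)** *If $\gamma\in\mathcal G$ and $\omega\in W^\gamma$, then $\|\omega_t\|\le2K\|\omega\|e^{\gamma t}$ for $t\ge0$. Moreover, $W_{1,p}=\mathbb R^\nu$.*

**(b)** *If $i\le j$ and $\omega\in W_{i,j}$, then there is $\omega'\in W_{i+1,j}$ with $\|v(t)\|\le2K\|\omega\|e^{(\alpha_i+\epsilon)t}$ for $t\ge0$. In particular, $\|\omega'\|\le3K\|\omega\|$.*

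**(c)** *There are $K_1\ge2K$ and $\eta_1>0$ with the following property. Let $\alpha,\alpha'\in\Lambda_S$ with $\alpha>0$. Let $\omega,\omega'\in W^{\alpha+\epsilon}\cap\overline B_r$ satisfy $v(t)=O(e^{(\alpha'+\epsilon)t})$ as $t\to+\infty$. If $T>0$ and $\eta:=K_1r(1+T)^{d_S(\alpha)}e^{\alpha T}\le\eta_1$, then on $[0,T]$*
$$
\|\omega_t\|,\|\omega'_t\|\le\eta e^{-\alpha(T-t)},\qquad\|v(t)\|\le2K_1r(1+t)^{d_S(\alpha')}e^{\alpha't}.
$$

**(d)** *If $r$ is small and $\omega,\omega'\in W^{-\theta}\cap\overline B_r$, then $\|\pi(\omega)-\pi(\omega')\|\lesssim r^{\delta_0}\|\omega-\omega'\|$. The same holds for $\tilde\pi$, with $W^{-\theta}$ defined by the second flow.*

The proof is in Appendix A.

### 3.2. Raising the order of contact

In this subsection we assume that
$$
z(\omega)=O(\|\omega\|^a)\quad\text{for some }a\ge1, \tag{3.4}
$$
and we put $\bar a:=\min\{a,N\}$. Constants may depend on $a$. The next two lemmas bound increments of $z$. They are proved in Appendix B.

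**Lemma 3.4.** *Let $\kappa\in\Lambda_A$ and $\alpha\ge\epsilon$. There is $\eta_2\in(0,1)$ with the following property. Let $0<\eta\le\eta_2$, $T>0$, and $\beta(t):=\eta e^{-\alpha(T-t)}$, and suppose that $\|\omega_t\|,\|\omega'_t\|\le\beta(t)$ on $[0,T]$. Assume that either*

*(i) $\omega'=0$, or*

*(ii) $\kappa\le\alpha$ and $\|v(t)\|\le\beta(0)e^{\kappa t}$ on $[0,T]$.*

*Then*
$$
\|P_\kappa(z(\omega)-z(\omega'))\|\lesssim(1+T)^{d_A(\kappa)}(H_1+H_2+H_3), \tag{3.5}
$$
*where*
$$
H_1:=e^{-\kappa T}\|v(T)\|,\quad H_2:=\int_0^T(1+T-t)^\nu e^{-\kappa t}\beta(t)^{\bar a}\|v(t)\|\,dt,\quad H_3:=e^{-\epsilon T/2}\beta(0)^a.
$$

**Lemma 3.5.** *Let $\kappa\in\Lambda_A$ be negative. If $r$ is small, $\omega,\omega'\in W^{-\theta}\cap\overline B_r$, and $\|v(t)\|\le2Kre^{(\kappa+\epsilon)t}$ for $t\ge0$, then*
$$
\|P_\kappa(z(\omega)-z(\omega'))\|\lesssim r^{1+\bar a}+r^{a+1/2}.
$$

We now combine these estimates along a chain of points.

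**Lemma 3.6.** *If (3.4) holds, $0<b\le a+\delta$, and $b<N+1$, then $z(\omega)=O(\Omega(\|\omega\|)+\|\omega\|^b)$.*

*Proof.* Note that $b<1+\bar a$ and $b<a+\frac12$. Fix $\kappa\in\Lambda_A$. We claim that for $i\le j$ and $\omega\in W_{i,j}$ there is $\omega'\in W_{i+1,j}\cup W_{i,j-1}$ such that $\|\omega'\|\le3K\|\omega\|$ and
$$
\|P_\kappa(z(\omega)-z(\omega'))\|\lesssim\Omega(r)+r^b\qquad\text{for all small }r\ge3K\|\omega\|. \tag{3.6}
$$
Starting from any small $\omega\in W_{1,p}=\mathbb R^\nu$, we then reach the origin in $p$ steps. Summing (3.6) over these steps with $r=(3K)^p\|\omega\|$, and then over $\kappa$, proves the lemma.

**Choice of $\omega'$.** Time reversal changes the signs of $A,S,F,g$. It preserves $z$, $\Omega$, the constants of Section 3.1, and the claim, and it replaces $(\kappa,\alpha_i,\alpha_j)$ by $(-\kappa,-\alpha_j,-\alpha_i)$. Up to time reversal, one of the following holds:

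- (I) $\kappa>\max\{\alpha_j,0\}$;
- (II) $\alpha_i\le0<\alpha_j$ and $\alpha_i+\alpha_j\le\kappa\le\alpha_j$;
- (III) $\alpha_j\le0$ and $\alpha_i<\kappa\le0$;
- (IV) $\alpha_j<0$ and $\kappa=\alpha_i$.

Indeed, if neither (I) nor its reversal holds, then $\min\{\alpha_i,0\}\le\kappa\le\max\{\alpha_j,0\}$. If $\alpha_i<0<\alpha_j$, we obtain (II) or its reversal. Otherwise we may assume $\alpha_j\le0$, so that $\alpha_i\le\kappa\le0$. If $\kappa>\alpha_i$, we have (III). If $\kappa=\alpha_i$, then $\kappa<0$, because $A$ or $S$ is hyperbolic. This gives (IV) when $\alpha_j<0$, and the reversal of (II) when $\alpha_j=0$.

In case (I) take $\omega'=0$. In the other cases take $\omega'$ from Lemma 3.3(b).

**Case (II), and case (I) with $\alpha_j>0$.** Put $\alpha:=\alpha_j$. Put $\alpha':=\alpha_i$ in case (II) and $\alpha':=\alpha$ in case (I). With $c:=(\kappa-\alpha')/\alpha$, the identity $\kappa=c\alpha+\alpha'$ is a spectral relation.

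Fix $\eta:=\min\{\eta_1,\eta_2\}$ and define $T$ by $K_1r(1+T)^{d_S(\alpha)}e^{\alpha T}=\eta$. For small $r$ we have $T>0$ and
$$
1+T\lesssim|\log r|,\qquad2Kr\le\beta(0)=\eta e^{-\alpha T}\lesssim r|\log r|^{d_S(\alpha)}. \tag{3.7}
$$
By Lemma 3.3(c), both orbits are bounded by $\beta$ on $[0,T]$, and
$$
e^{-\kappa t}\|v(t)\|\lesssim r|\log r|^{d_S(\alpha')}e^{-c\alpha t}. \tag{3.8}
$$
In case (II), hypothesis (ii) of Lemma 3.4 follows from Lemma 3.3(b), since $\alpha_i+\epsilon<\kappa\le\alpha$. So (3.5) applies in both cases. By (3.7) and (3.8),
$$
(1+T)^{d_A(\kappa)}H_1\lesssim r^{1+c}|\log r|^{d_A(\kappa)+c\,d_S(\alpha)+d_S(\alpha')}\lesssim\Omega(r).
$$
Next,
$$
H_2\lesssim r|\log r|^{d_S(\alpha')}\int_0^T(1+T-t)^\nu e^{-c\alpha t-\bar a\alpha(T-t)}\,dt.
$$
If $\bar a>c$, the integral is $\lesssim e^{-c\alpha T}$, so $H_2$ obeys the same bound as $H_1$. If $\bar a\le c$, the integral is at most $(1+T)^{\nu+1}e^{-\bar a\alpha T}$, so $H_2$ is bounded by $r^{1+\bar a}$ times a power of $|\log r|$. Finally, $H_3\lesssim\beta(0)^{a+\epsilon/(2\alpha)}$, and $a+\epsilon/(2\alpha)>a+\delta\ge b$. This proves (3.6).

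**Case (III), and case (I) with $\alpha_j\le0$.** Take $\alpha:=\epsilon$ and $\eta:=\eta_2$, and define $T$ by $2Kre^{\epsilon T}=\eta$. Then $\beta(t)=2Kre^{\epsilon t}$. By Lemma 3.3(a),(b) and the definition of $\theta$, both orbits are bounded by $\beta$, and
$$
\|v(t)\|\le2Kre^{(\kappa-\theta)t}.
$$
So Lemma 3.4 applies. Since $\bar a\epsilon<\theta$, we get
$$
H_1\lesssim r^{1+\theta/\epsilon},\qquad H_2\lesssim r^{1+\bar a}|\log r|^\nu,\qquad H_3\lesssim r^{a+1/2}.
$$
All three powers of $r$ exceed $b$, and $1+T\lesssim|\log r|$. This proves (3.6).

**Case (IV).** Here $\omega,\omega'\in W^{\alpha_j+\epsilon}\subset W^{-\theta}$, and (3.6) follows from Lemma 3.5. ∎

*Proof of Theorem 3.2.* Assumption (3.4) holds with $a=1$. We have $\Omega(r)\lesssim r^b$ for $b<k_*$, and the increment $\delta$ does not depend on $a$. Hence finitely many applications of Lemma 3.6 give $z(\omega)=O(\|\omega\|^b)$ for any given $b<\min\{k_*,N+1\}$. This finishes the proof if $k_*\ge N+1$.

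If $k_*<N+1$, choose $a\ge1$ with $k_*-\delta<a<k_*$. Apply Lemma 3.6 once more, with $k_*<b<\min\{a+\delta,N+1\}$. This gives $z(\omega)=O(\Omega(\|\omega\|))$. ∎

*Remark 3.7.* The hyperbolicity assumption cannot be dropped. Let $A=0$ and $S=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. The spectra are disjoint, but $z=\|\omega\|^b$ is a $\mathcal C^1$ solution of $Dz(\omega)S\omega=Az(\omega)$ for every $b>1$. So no order of contact greater than one holds for all pairs of solutions.

## 4. Optimality and consequences

### 4.1. Optimality of the exponents

**Theorem 4.1.** *Let $(A,S)$ be a pair with $k_*<\infty$.*

**(a)** *Suppose that some relation of order $k_*$ and weight $m_*$ is not borderline, as is always the case if $k_*\ne2$. Then $Dz(\omega)S\omega=Az(\omega)$ has a $\mathcal C^1$ solution with $z(0)=0$, $Dz(0)=0$, and*
$$
\limsup_{\omega\to0}\|z(\omega)\|/\Omega(\|\omega\|)>0.
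$$
*Thus, for a linear cascade whose Sylvester equation has a solution $\Pi$, the solutions $\Pi\omega$ and $\Pi\omega+z(\omega)$ attain the bound (3.1).*

**(b)** *In all cases, for every $b>k_*$ there is a polynomial cascade with the matrices $A,S$ that has two $\mathcal C^1$ solutions with equal derivatives at the origin and without contact of order $b$.*

*Proof.* **(a)** Let $\kappa=c\alpha+\alpha'$ be the relation. By time reversal we may assume $\alpha>0$. On $E:=\operatorname{ran}Q_\alpha$, choose a positive definite quadratic form $V$ whose derivative along $\dot\xi=S\xi$ is positive definite. The equation $V(e^{S\tau}\xi)=1$ defines a smooth function $\tau$ on $E\setminus\{0\}$, and $\tau(e^{St}\xi)=\tau(\xi)-t$. In particular $D\tau(\xi)=D\tau(e^{St}\xi)e^{St}$, where we may take $t=\tau(\xi)$. Hence, as $\xi\to0$,
$$
e^{-\alpha\tau(\xi)}=\|\xi\|^{1+o(1)},\qquad\|D\tau(\xi)\|\le\|\xi\|^{-1+o(1)}. \tag{4.1}
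$$
By the Jordan form, there are $\xi_0\in E$ and $x_0\in\operatorname{ran}P_\kappa$ such that, as $t\to\infty$,
$$
\|e^{St}\xi_0\|\asymp t^{d_S(\alpha)}e^{\alpha t},\qquad\|e^{-At}x_0\|\asymp t^{d_A(\kappa)}e^{-\kappa t}.
$$
Consequently, as $r\to0$,
$$
\tau(r\xi_0)\asymp|\log r|,\qquad e^{-\alpha\tau(r\xi_0)}\asymp r|\log r|^{d_S(\alpha)}. \tag{4.2}
$$

Write $\xi=Q_\alpha\omega$, and put $z(\omega):=0$ when $\xi=0$. For a pure relation and $\xi\ne0$, put
$$
z(\omega):=e^{-A\tau(\xi)}x_0.
$$
By (4.1), $\|z\|\le\|\xi\|^{1+c+o(1)}$ and $\|Dz\|\le\|\xi\|^{c+o(1)}$, so $z$ is $\mathcal C^1$ with $Dz(0)=0$. By (4.2), $\|z(r\xi_0)\|\asymp\Omega(r)$.

For a mixed relation with $c>1$, choose $\xi'_0\in\operatorname{ran}Q_{\alpha'}$ with $\|e^{St}\xi'_0\|\asymp t^{d_S(\alpha')}e^{\alpha't}$. Some coordinate functional $\varphi$ satisfies $|\varphi(e^{St}\xi'_0)|\asymp\|e^{St}\xi'_0\|$ along a sequence $t\to\infty$. Put
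$$
z(\omega):=\varphi\big(e^{S\tau(\xi)}Q_{\alpha'}\omega\big)\,e^{-A\tau(\xi)}x_0.
$$
For bounded $\omega$, (4.1) gives $\|z\|\le\|\xi\|^{c+o(1)}$ and $\|Dz\|\le\|\xi\|^{c-1+o(1)}$. So again $z$ is $\mathcal C^1$ with $Dz(0)=0$. Since $\tau(r\xi_0)$ takes every large value, (4.2) gives $\|z(r\xi_0+r\xi'_0)\|\asymp\Omega(r)$ along a sequence $r\to0$.

In both cases $z(e^{St}\omega)=e^{At}z(\omega)$, which gives the differential equation.

**(b)** By (a), we may assume that $k_*=2$ and that $\kappa=\alpha+\alpha'$ with $\alpha'\le0<\alpha$. Let $Ax_0=\mu x_0$ with $\operatorname{Re}\mu=\kappa$ and $x_0\ne0$, where $x_0$ is real if $\mu$ is real. Let $\varphi,\varphi'$ be complex left eigenvectors of $S$, regarded as functionals, whose eigenvalues have real parts $\alpha,\alpha'$.

Put $\lambda(\omega):=\alpha$ if $\alpha'<0$, and $\lambda(\omega):=\alpha-|\varphi'(\omega)|^2$ if $\alpha'=0$. Take
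$$
f(x,u):=Ax,\qquad s(\omega):=S\omega+(\lambda(\omega)-\alpha)Q_\alpha\omega.
$$
Along orbits, $\lambda$ is constant, $|\varphi|$ is multiplied by $e^{\lambda t}$, and $|\varphi'|$ is multiplied by $e^{\alpha't}$. For $q>1$, define near the origin
$$
z:=|\varphi'|^{q}\operatorname{Re}\big(|\varphi|^{(\mu-q\alpha')/\lambda}x_0\big),
$$
with $z:=0$ where $\varphi\varphi'=0$. Then $\dot z=Az$ along orbits.

The exponent $\zeta:=(\kappa-q\alpha')/\lambda$ is at least one, and it exceeds one where $\varphi'\ne0$. Off the set $\{\varphi\varphi'=0\}$ we have
$$
\|Dz\|\lesssim|\varphi'|^q|\varphi|^{\zeta-1}+|\varphi'|^{q-1}|\varphi|\,(1+|\log|\varphi||),
$$
which tends to zero at every point of that set. Thus $0$ and $z$ are $\mathcal C^1$ solutions with zero derivative at the origin. On a ray where $\varphi\varphi'\ne0$, we have $\|z(\omega)\|\asymp\|\omega\|^{q+\zeta(0)}$. Since $q+\zeta(0)\to2$ as $q\to1$, the assertion follows. ∎

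For generic linearizations, Belitskii's theorem transfers part (a) to every nonlinear cascade.

**Corollary 4.2.** *Suppose that $A$ and $S$ are both hyperbolic and have disjoint spectra. Suppose also that no element of $\Lambda_A\cup\Lambda_S$ is the sum of a positive and a negative element of this set. Then every smooth cascade with these matrices has a local $\mathcal C^1$ solution of (2.1). If $k_*<\infty$, it has two solutions with $\limsup_{\omega\to0}\|\pi^1(\omega)-\pi^2(\omega)\|/\Omega(\|\omega\|)>0$.*

*Proof.* Belitskii's theorem [2] states that a smooth diffeomorphism is locally $\mathcal C^1$ linearizable at a hyperbolic fixed point if its eigenvalues satisfy $|\mu_1|\ne|\mu_2||\mu_3|$ whenever $|\mu_2|<1<|\mu_3|$. This applies to the time-one map of the flow $\Phi_t$ of the cascade. Normalize the conjugacy $\Psi_0$ so that $D\Psi_0(0)$ is the identity. Then $\Psi:=\int_0^1D\Phi_t(0)^{-1}\,\Psi_0\circ\Phi_t\,dt$ linearizes the flow. Its inverse carries $\mathcal C^1$ invariant graphs of the linear cascade to local $\mathcal C^1$ invariant graphs of the nonlinear one.

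The hypotheses exclude borderline relations, so Theorem 4.1(a) applies if $k_*<\infty$. For Lipschitz graphs, $\|\pi^1(\omega)-\pi^2(\omega)\|$ is comparable to the distance from $(\omega,\pi^2(\omega))$ to the graph of $\pi^1$. The map $\Psi^{-1}$ changes this distance, and the distance to the origin, by bounded factors. ∎

### 4.2. The endpoint under the strip condition

The following result answers the question in [9, Remark 4.4].

**Corollary 4.3.** *Assume the strip condition. Then $k_*=k$. If $k<\infty$, any two $\mathcal C^1$ solutions of (2.1) differ by $O(\|\omega\|^k|\log\|\omega\||^{m_*})$, where*
$$
m_*=\max\{d_A(\pm\kappa_\pm)+k\,d_S(\pm\alpha_\pm):\ \kappa_\pm/\alpha_\pm=k\}.
$$
*Every linear cascade attains this bound. In particular, all $\mathcal C^1$ solutions have contact of order $k$ if $A$ and $S$ are semisimple at the eigenvalues that realize $k$. For linear cascades this condition is also necessary.*

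*Proof.* Under the strip condition, the pure relations correspond to the pairs $(\kappa,\alpha)$ with $\kappa\alpha>0$. They have order $\kappa/\alpha$, and the least such quotient is $k$.

In a mixed relation with $\alpha>0$, we have $\kappa>\alpha'\ge-\alpha_->-\kappa_-$. Hence $\kappa\ge\kappa_+$ and $c\ge\kappa/\alpha\ge k$, so the order is at least $k+1$. The case $\alpha<0$ is symmetric. Now apply Theorems 3.1 and 4.1(a). ∎

### 4.3. Moments and their polynomial representatives

We use the following fact from [9, (2.6) and Theorem 2.3]. Suppose that no eigenvalue of $A$ is a sum of $j$ eigenvalues of $S$, with repetition allowed, for any $1\le j\le N$. Then there is a unique polynomial $q_N$ of degree at most $N$ with $q_N(0)=0$ and $\mathcal R(q_N)(\omega)=O(\|\omega\|^{N+1})$.

**Corollary 4.4.** *Assume that the spectra are disjoint and that $A$ or $S$ is hyperbolic. Then $q_N$ is defined for every positive integer $N<k_*$, and every $\mathcal C^1$ solution of (2.1) satisfies*
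$$
\pi(\omega)-q_N(\omega)=O\big(\Omega(\|\omega\|)+\|\omega\|^b\big)\qquad\text{for all }b\in(0,N+1).
$$
*If a $\mathcal C^1$ solution exists, the class $[h\circ\pi]_{k_*^-}$ does not depend on its choice. If moreover $k_*<\infty$ and $N=\lceil k_*\rceil-1$, this class contains the Taylor polynomial of degree $N$ of $h\circ q_N$.*

*Proof.* Suppose that $\kappa\in\Lambda_A$ is a sum of $j\ge2$ elements of $\Lambda_S$, the largest being $\alpha$ and the smallest $\alpha'$. By hyperbolicity they are not all zero. We show that $k_*\le j$.

If $\alpha'>0$, then $\alpha<\kappa\le j\alpha$, which gives a pure relation of order at most $j$. The case $\alpha<0$ is symmetric. Otherwise $\alpha'\le0\le\alpha$ and
$$
(j-1)\alpha'+\alpha\le\kappa\le(j-1)\alpha+\alpha'.
$$
Up to time reversal, $\alpha>0$ and $\kappa\ge\alpha+\alpha'$. This gives a mixed relation with $1\le c\le j-1$.

Hence $q_N$ is defined for $N<k_*$. Its derivative at the origin is the unique solution $\Pi$ of the Sylvester equation. Apply Theorem 3.2 to $\pi-\Pi\,\cdot$ and $q_N-\Pi\,\cdot$, for which $g=\mathcal R(q_N)$. The statements about $h\circ\pi$ follow from this estimate, Theorem 3.1, and the smoothness of $h$. ∎

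Thus the moment of [9, Definition 4.6] extends, with its computable representative, to every such cascade that has a $\mathcal C^1$ solution. By Corollary 4.2, this includes all cascades whose pair $(A,S)$ lies in a certain open dense set.

## 5. Illustrative example

Consider
$$
\dot\omega_1=-3\omega_1,\qquad\dot\omega_2=\omega_2,\qquad u=\omega_1+\omega_2,\qquad\dot x=\kappa x+u+u^2,
$$
with $\kappa\notin\{-3,1\}$. Definition 2.1 gives $m_*=0$ and the following orders.

| Range of $\kappa$ | Strip condition | $k_*$ | Homogeneous solution of degree $k_*$ |
|---|---|---|---|
| $\kappa<-3$ | holds | $-\kappa/3$ | $\lvert\omega_1\rvert^{-\kappa/3}$ |
| $-3<\kappa<-2$ | fails | $(4-\kappa)/3$ | $\lvert\omega_1\rvert^{(1-\kappa)/3}\omega_2$ |
| $-2<\kappa<1$ | fails | $\kappa+4$ | $\omega_1\lvert\omega_2\rvert^{\kappa+3}$ |
| $\kappa>1$ | holds | $\kappa$ | $\lvert\omega_2\rvert^{\kappa}$ |

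For $\kappa=-\frac12$, direct substitution shows that
$$
q(\omega)=-\tfrac25\omega_1+\tfrac23\omega_2-\tfrac2{11}\omega_1^2-\tfrac43\omega_1\omega_2+\tfrac25\omega_2^2
$$
solves (2.1). By Theorem 3.1, every $\mathcal C^1$ solution equals $q(\omega)+O(\|\omega\|^{7/2})$. The solution $q(\omega)+\omega_1|\omega_2|^{5/2}$ attains this order.

At $\kappa=-2$ we meet the resonance of Hartman's example [5], and there is no $\mathcal C^1$ solution. If $\pi$ were one, then
$$
z(\omega):=\pi(\omega_1,\omega_2)-\pi(\omega_1,0)-\pi(0,\omega_2)
$$
would satisfy $|z|\lesssim\min\{|\omega_1|,|\omega_2|\}$, and $\dot z=-2z+2\omega_1\omega_2$ along orbits. Off the axes, the quotient $z/(\omega_1\omega_2)$ would be bounded on the boundary of a small square and would increase at rate $2$ along orbits. This is impossible, since orbits take arbitrarily long to cross the square.

## 6. Conclusion

When the spectra are disjoint and one of the two linearizations is hyperbolic, all $\mathcal C^1$ solutions of the invariance equation have contact of order $k_*^-$, with the endpoint bound (3.1) if $k_*$ is finite. No larger order follows from the linearizations.

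Two questions about contact remain open. The first is the best logarithmic exponent when $k_*=2$ and a positive $m_*$ is attained only by borderline relations. The second is the order of contact when both matrices have eigenvalues on the imaginary axis. Existence is a separate matter: Section 5 shows that disjoint spectra and hyperbolicity do not imply it.

## Appendix A. Proof of Lemma 3.3

**(a)** Let $\gamma\in\mathcal G$, and suppose that $v(t)=O(e^{\gamma t})$ as $t\to+\infty$. Variation of constants gives, for $t\ge0$,
$$
v(t)=e^{St}Q_{<\gamma}v(0)+\int_0^\infty G_\gamma(t-\tau)\big(\psi(\omega_\tau)-\psi(\omega'_\tau)\big)\,d\tau. \tag{A.1}
$$
On $[0,\infty)$, the integral has weighted norm at most $\|v\|_\gamma/(4K)$. Hence $\|v\|_\gamma\le2K\|v(0)\|$, and taking $\omega'=0$ gives the first assertion.

At $t=0$, the integral is now at most $\|v(0)\|/2$. After translating time, we obtain
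$$
\|v(t)\|\le2\|Q_{<\gamma}v(t)\|\qquad(t\ge0). \tag{A.2}
$$

For $\xi\in\operatorname{ran}Q_{<\gamma}$, the equation
$$
v(t)=e^{St}\xi+\int_0^\infty G_\gamma(t-\tau)\psi(v(\tau))\,d\tau
$$
has a solution with $\|v\|_\gamma<\infty$, by contraction. This solution is an orbit in $W^\gamma$ with $Q_{<\gamma}v(0)=\xi$. Together with (A.2), this shows that
$$
Q_{<\gamma}:W^\gamma\to\operatorname{ran}Q_{<\gamma}\ \text{ is a bijection with a $2$-Lipschitz inverse.} \tag{A.3}
$$
For $\gamma=\alpha_p+\epsilon$ the projection is the identity, so $W^\gamma=\mathbb R^\nu$. The same argument in reversed time gives $W_{1,p}=\mathbb R^\nu$.

**(b)** If $i=j$, take $\omega'=0$ and use (a). Otherwise put $\gamma:=\alpha_i+\epsilon$ and $\gamma':=\alpha_{i+1}-\epsilon$, so that $G_\gamma=G_{\gamma'}$. Let $\bar\omega(t):=\omega_t$ for $t\ge0$ and $\bar\omega(t):=0$ for $t<0$. Consider
$$
\xi(t)=-G_\gamma(t)\omega+\int_{\mathbb R}G_\gamma(t-\tau)\big[\psi(\bar\omega(\tau)+\xi(\tau))-\psi(\bar\omega(\tau))\big]\,d\tau.
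$$
On measurable functions on $\mathbb R$ with the norm $\max\{\|\xi\|_\gamma,\|\xi\|_{\gamma'}\}$, the right-hand side is a contraction with constant at most $\frac14$. Its fixed point has norm at most $2K\|\omega\|$.

At $t=0$, the fixed point $\xi$ jumps by $-\omega$, while $\bar\omega$ jumps by $\omega$. So $\omega'_t:=\bar\omega(t)+\xi(t)$ is continuous, and differentiation shows that it is an orbit. It is $O(e^{\gamma't})$ as $t\to-\infty$ and $O(e^{(\alpha_j+\epsilon)t})$ as $t\to+\infty$. Thus $\omega'\in W_{i+1,j}$, and $v=-\xi$ on $[0,\infty)$.

**(c)** Put $w(t):=(1+t)^{d_S(\alpha')}e^{\alpha't}$ and $Q:=Q_{<\alpha'+\epsilon}$. Then $\|e^{St}Q\|\lesssim w(t)$ for $t\ge0$.

Suppose first that both orbits are bounded by $2\eta e^{-\alpha(T-t)}$ on some interval $[0,t_1]\subset[0,T]$. By (A.2), (3.3), and variation of constants for $Qv$,
$$
\|v(t)\|\le C_1w(t)\|v(0)\|+C_1\eta\int_0^tw(t-\tau)e^{-\alpha(T-\tau)}\|v(\tau)\|\,d\tau
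$$
on that interval, with $C_1$ independent of $\eta,T,t_1$. Since $w(t-\tau)w(\tau)\le(1+T-\tau)^\nu w(t)$, the number $M:=\sup_{[0,t_1]}\|v\|/w$ satisfies
$$
M\le C_1\|v(0)\|+C_2\eta M.
$$
Choose $C_1,C_2$ valid for all $\alpha,\alpha'$, and put $\eta_1:=1/(2C_2)$ and $K_1:=2\max\{C_1,K\}$. Then
$$
\|v(t)\|\le K_1\|v(0)\|w(t)\qquad\text{on }[0,t_1]. \tag{A.4}
$$

Apply this to the pairs $(\omega,0)$ and $(\omega',0)$, with $\alpha$ in place of $\alpha'$. The assumed bound $2\eta e^{-\alpha(T-t)}$ improves to $\eta e^{-\alpha(T-t)}$. The latter bound holds at $t=0$, so by continuity it holds on $[0,T]$. Now (A.4) applies to the pair $(\omega,\omega')$ with $t_1=T$.

**(d)** By (A.3), the two points are joined by a Lipschitz path in $W^{-\theta}\cap\overline B_{2Kr}$ of length at most $2K\|\omega-\omega'\|$. It therefore suffices to prove $\|D\pi(\omega)\|\lesssim r^{\delta_0}$ for $\omega\in W^{-\theta}$ with $\|\omega\|=r$ small.

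The map $\Upsilon(\omega):=A\pi(\omega)+F_2(\omega,\pi(\omega))$ is $\mathcal C^1$, and $D\Upsilon=AD\pi+O(\|\omega\|)$. While the orbit stays in $B_\rho$,
$$
\pi(\omega_t)=\pi(\omega)+\int_0^t\Upsilon(\omega_\tau)\,d\tau.
$$
Differentiate this identity in $\omega$ and use the variational equation. It follows that $U(t):=D\pi(\omega_t)$ is $\mathcal C^1$ in $t$ and satisfies
$$
\dot U=\mathcal SU+R(t),\qquad\mathcal SU:=AU-US,\qquad\|R(t)\|\lesssim\|\omega_t\|.
$$
The eigenvalues of $\mathcal S$ have real parts in $\Lambda_A-\Lambda_S$, so these real parts are either nonnegative or at most $-2\theta$. Split $U=U_++U_-$ and $R=R_++R_-$ accordingly.

For $t\ge0$ we have $\|R(t)\|\lesssim re^{-\theta t}$. Also $U(t)\to D\pi(0)=0$, because $\pi$ is $\mathcal C^1$. Hence
$$
U_+(t)+\int_t^\infty e^{\mathcal S(t-\tau)}R_+(\tau)\,d\tau
$$
tends to zero. It solves a homogeneous linear equation whose eigenvalues have nonnegative real parts, so it vanishes identically. Thus $\|U_+(0)\|\lesssim r$.

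With $T:=|\log r|/(2\Gamma)$, Gronwall's inequality gives $\|\omega_t\|\le r^{1/2}$ on $[-T,0]$. Integrating from $-T$ to $0$ yields
$$
\|U_-(0)\|\lesssim e^{-\theta T}+r^{1/2}\lesssim r^{\delta_0}.
$$
For $\tilde\pi$, use the second flow and add $g$ to $\Upsilon$. Since $Dg=O(\|\omega\|)$, the argument is unchanged. ∎

## Appendix B. Proofs of Lemmas 3.4 and 3.5

We assume (3.4). The first step is to match two orbits on the graph of $\pi$ with two orbits on the graph of $\tilde\pi$. For a curve $Z=(Z_1,Z_2)$ in $\mathbb R^\nu\times\mathbb R^n$, write
$$
\phi=(\phi_1,\phi_2):=(\dot Z_1-SZ_1,\ \dot Z_2-AZ_2).
$$

**Lemma B.1.** *Let $\kappa\in\Lambda_A$ and $\alpha\in\mathbb R\setminus\{0\}$. There is $\eta_0\in(0,\rho/3)$ with the following property. Let $I$ be $[0,T]$ or $[0,\infty)$. Let $\beta(t)=\beta(0)e^{\alpha t}$ and $w(t)=w(0)e^{(\kappa+\epsilon)t}$ be positive, and suppose that on $I$*
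$$
\|\omega_t\|,\ \|\omega'_t\|,\ w(t)\le\beta(t)\le\eta_0,\qquad\beta(t)\|v(t)\|\le\eta_0w(t).
$$
*Then the second flow has orbits $\tilde\omega_t,\tilde\omega'_t$, bounded by $3\beta$ on $I$, such that*
$$
Z_1:=v-(\tilde\omega_t-\tilde\omega'_t),\qquad Z_2:=\pi(\omega_t)-\pi(\omega'_t)-\tilde\pi(\tilde\omega_t)+\tilde\pi(\tilde\omega'_t)
$$
*satisfy $\|Z_1\|\le w$ and*
$$
\|\phi\|\lesssim\beta\|Z\|+\beta^{\bar a}\|v\|, \tag{B.1}
$$
$$
Z_1(t)=\int_IG_{\kappa+\epsilon}(t-\tau)\phi_1(\tau)\,d\tau, \tag{B.2}
$$
$$
\|Z_2\|\le2\|v\|+\|Z_1\|, \tag{B.3}
$$
$$
\|z(\omega)-z(\omega')-Z_2(0)\|\le\|Z_1(0)\|+2\beta(0)^{a+1/2}. \tag{B.4}
$$
*The constant in (B.1) is independent of $I$, $\beta(0)$, and $w(0)$.*

*Proof.* We use the following form of the L–P argument twice. Let $\gamma\notin\Lambda_S$, let $\bar w$ be a positive multiple of $e^{\gamma t}$, and put
$$
c_\gamma:=\Big(2\int_{\mathbb R}e^{-\gamma t}\|G_\gamma(t)\|\,dt\Big)^{-1}.
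$$
Suppose that $\Phi$ is continuous, that $\|\Phi(t,0)\|\le c_\gamma\bar w(t)$, and that $\Phi(t,\cdot)$ is $c_\gamma$-Lipschitz on $\overline B_{\bar w(t)}$. By contraction, the equation
$$
\xi(t)=\int_IG_\gamma(t-\tau)\Phi(\tau,\xi(\tau))\,d\tau
$$
has a solution with $\|\xi\|\le\bar w$. This solution satisfies $\dot\xi=S\xi+\Phi(t,\xi)$.

First choose $a_1\in[a+\frac12,a+\frac34]$ with $a_1\alpha\notin\Lambda_S$. Take $\bar w=\beta^{a_1}$ and
$$
\Phi(t,\xi)=\tilde\psi(\omega_t+\xi)-\psi(\omega_t).
$$
By (3.3) and (3.4), $\|\Phi(t,0)\|\lesssim\beta^{a+1}\le\eta_0^{1/4}\bar w$, and the Lipschitz constant is $\lesssim\eta_0$. For small $\eta_0$ we obtain an orbit $\tilde\omega_t=\omega_t+\xi(t)$ of the second flow with $\|\xi\|\le\beta^{a+1/2}$.

Next note that $\kappa+\epsilon\notin\Lambda_S$. Take $\bar w=w$ and
$$
\Phi(t,Z_1)=\psi(\omega_t)-\psi(\omega'_t)-\tilde\psi(\tilde\omega_t)+\tilde\psi(\tilde\omega_t-v(t)+Z_1).
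$$
Here $\|\Phi(t,0)\|\lesssim\beta\|v\|\le\eta_0w$, and the Lipschitz constant is again $\lesssim\eta_0$. We obtain $Z_1$ with $\|Z_1\|\le w$ and (B.2). The curve
$$
\tilde\omega'_t:=\tilde\omega_t-v+Z_1=\omega'_t+\xi+Z_1
$$
is an orbit of the second flow. Both new orbits are bounded by $3\beta<\rho$.

Since $\pi$ and $\tilde\pi$ are $1$-Lipschitz, (B.3) holds. So does (B.4), because
$$
z(\omega)-z(\omega')-Z_2(0)=[\tilde\pi(\tilde\omega_0)-\tilde\pi(\omega)]-[\tilde\pi(\tilde\omega'_0)-\tilde\pi(\omega')].
$$

It remains to prove (B.1). Let $X,X',\tilde X,\tilde X'$ be the lifts of the four orbits to their respective graphs, and put $Y:=X-X'$. Then $\tilde X'=\tilde X-Y+Z$. The equations $\mathcal E(\pi)=0$ and $\mathcal E(\tilde\pi)=g$ give
$$
\begin{aligned}
\phi={}&\big[F(X)-F(X-Y)-F(\tilde X)+F(\tilde X-Y)\big]\\
&+\big[F(\tilde X-Y+Z)-F(\tilde X-Y)\big]-\big(0,\ g(\tilde\omega_t)-g(\tilde\omega'_t)\big).
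\end{aligned}
$$
We have $\|Y\|\le2\|v\|$ and $\|X-\tilde X\|\le2\|\xi\|+\|z(\omega_t)\|\lesssim\beta^a$. As $F$ is $\mathcal C^2$, the first bracket is $\lesssim\beta^a\|v\|$. As $DF(0)=0$, the second is $\lesssim\beta\|Z\|$. The last term is $\lesssim\beta^N(\|v\|+\|Z_1\|)$. ∎

*Proof of Lemma 3.4.* In this proof, all hidden constants are independent of $\eta$. We require $\eta_2\le\eta_0$.

Under (ii), apply Lemma B.1 on $[0,T]$ with $w(t):=\beta(0)e^{\kappa t-\epsilon(T-t)}$. Its hypotheses hold: $\kappa\le\alpha$ gives $w\le\beta$, and $\alpha\ge\epsilon$ gives $\beta\|v\|\le\eta w$.

Under (i), put $Z(t):=(0,z(\omega_t))$. Then $v=\omega_t$, and (B.2)–(B.4) are immediate. Moreover, along $\omega_t$,
$$
\phi_2=F_2(\cdot,\pi)-F_2(\cdot,\tilde\pi)-g-D\tilde\pi\,(\psi-\tilde\psi).
$$
So (B.1) follows from (3.3) and $g(\omega)=O(\|\omega\|^{N+1})$.

In both cases we therefore have (B.1)–(B.4). Set
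$$
J:=\int_0^T(1+T-t)^\nu\beta(t)e^{-\kappa t}\|Z(t)\|\,dt.
$$
By (B.1),
$$
\int_0^T(1+T-t)^\nu e^{-\kappa t}\|\phi(t)\|\,dt\lesssim J+H_2.
$$
No element of $\Lambda_S$ lies in $(\kappa,\kappa+\epsilon]$. Hence $e^{-\kappa t}\|G_{\kappa+\epsilon}(t)\|$ is $\lesssim(1+t)^\nu$ for $t\ge0$ and is bounded for $t<0$. Now (B.2) gives
$$
e^{-\kappa t}\|Z_1(t)\|\lesssim J+H_2\qquad\text{on }[0,T]. \tag{B.5}
$$
By (B.3), (B.4), and (3.4), it follows that
$$
e^{-\kappa T}\|Z_2(T)\|\lesssim H_1+J+H_2,\qquad\|Z_2(0)\|\lesssim\beta(0)^a+J+H_2.
$$
Integrate $P_{\ge\kappa}Z_2$ backward from $T$, and $P_{<\kappa}Z_2$ forward from $0$. This yields
$$
e^{-\kappa t}\|P_{\ge\kappa}Z_2(t)\|\lesssim(1+T-t)^{d_A(\kappa)}(H_1+J+H_2), \tag{B.6}
$$
$$
e^{-\kappa t}\|P_{<\kappa}Z_2(t)\|\lesssim e^{-\epsilon t/2}\beta(0)^a+J+H_2. \tag{B.7}
$$
Insert (B.5)–(B.7) into the definition of $J$. Since $\beta(t)\le\eta e^{-\epsilon(T-t)}$ and $e^{-\epsilon t/2}\beta(0)^a=e^{\epsilon(T-t)/2}H_3$, we obtain
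$$
J\lesssim\eta\,(H_1+H_2+H_3+J).
$$
For sufficiently small $\eta_2$, this implies $J\le H_1+H_2+H_3$. Estimate (3.5) now follows from (B.4) and from (B.5) and (B.6) at $t=0$. ∎

*Proof of Lemma 3.5.* Put $\beta(t):=2Kre^{-\theta t}$ and $w(t):=2Kre^{(\kappa+\epsilon)t}$. Since $\kappa\le-2\theta$, we have $\|v\|\le w\le\beta$. Both orbits are bounded by $\beta$, by Lemma 3.3(a). So Lemma B.1 applies on $[0,\infty)$ for small $r$.

All four orbits are $O(e^{-\theta t})$, and $\|\tilde\omega_t-\tilde\omega'_t\|\le2w$. Applying Lemma 3.3(d) at time $t$ to each pair gives
$$
\|Z_2(t)\|\lesssim\beta(t)^{\delta_0}w(t)=O\big(e^{(\kappa+\epsilon-\delta_0\theta)t}\big).
$$
Because $\epsilon<\delta_0\theta$, it follows that $e^{-At}P_{\ge\kappa}Z_2(t)\to0$. Therefore
$$
P_{\ge\kappa}Z_2(t)=-\int_t^\infty e^{A(t-\tau)}P_{\ge\kappa}\phi_2(\tau)\,d\tau. \tag{B.8}
$$

The number $M:=r\|Z\|_{\kappa+\epsilon}+r^{1+\bar a}$ is finite, and (B.1) gives $\|\phi(t)\|\lesssim Me^{(\kappa+\epsilon-\theta)t}$. By (B.2) and (B.8),
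$$
\|Z_1\|_{\kappa+\epsilon}+\|P_{\ge\kappa}Z_2\|_{\kappa+\epsilon}\lesssim M. \tag{B.9}
$$
Forward integration, together with (B.4) and (3.4), gives
$$
\|P_{<\kappa}Z_2\|_{\kappa+\epsilon}\lesssim\|Z_2(0)\|+M\lesssim r^a+M.
$$
Hence $M\lesssim r^{1+a}+rM+r^{1+\bar a}$, and so $M\lesssim r^{1+\bar a}$ for small $r$. The conclusion follows from (B.4) and (B.9). ∎
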